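# SHARP SLOT LAWS FOR EXACT KV CACHE COMPILATION BEYOND THE HEAD DIMENSION

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent slot law states that replacing $k$ key value (KV) entries exactly on $n$ protected queries takes $\min(k,n)$ shared slots. Its hypotheses require $2\min(k,n)\le d_v+1$, where $d_v$ is the value dimension. We remove this restriction for dot-product attention with key dimension $d_k$. Let $\mu$ be the least positive integer $m$ with $m(d_k+d_v)\ge nd_v$ and $(n-m)(d_v-m)\le m$. For all $k,n,d_k,d_v$, almost every instance needs at least $\min(k,\mu)$ slots, and a set of positive measure needs exactly that many. We also prove an asymptotically matching upper bound for every cache. For generic queries, $d_k\ge3$ and $n\ge(d_k+d_v)^6$, it suffices to use $nd_v/(d_k+d_v)+O((nd_v)^{6/7})$ slots, with an absolute implied constant. For $d_k=d_v=d\ge3$, the bound is $\frac n2(1+O((d/n)^{1/12}))$ for every $n$. Long protected windows therefore cost half a slot per query. For short windows we determine the whole-prefix minimum, which was left open. All results concern exact arithmetic.

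## 1 Introduction

The KV cache is a major memory cost of long-context inference, and several methods shrink it by synthesizing keys and values for known queries (Tian et al., 2026; Zweiger et al., 2026). Anonymous (2027) formulates the capacity question behind these methods: how few shared slots reproduce the attention outputs of $n$ protected queries exactly? Under grouped query attention (GQA) with $g$ query heads per KV head, protecting $t$ positions gives $n=tg$. That paper proves that a group of $k$ entries needs $\min(k,n)$ slots under rank and realizability conditions. It also compiles a whole prefix into $n$ slots.

Those conditions stop at the head dimension. The lower bound needs $2\min(k,n)\le d_v+1$, and the compiler needs $n\le d_k$. With $d_k=d_v=128$ and $g=4$, the law cannot certify more than 64 slots, and the compiler cannot protect more than 32 steps.

Beyond that range, both keys and values carry information about the outputs. A slot has $d_k+d_v$ parameters and a query imposes $d_v$ equations, which suggests $nd_v/(d_k+d_v)$ slots. Counting parameters does not show that they act independently. Even when they do, it does not show that the equations have a real solution for a given cache. We address both questions.

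- We give an exact formula for the smallest slot count that occurs with positive measure, for every group size, query count and head shape (Theorem 2).
- We compile every group at this count up to a power-saving error, for every $d_k\ge3$ and $d_v\ge1$. The constant and the exponent do not depend on the dimensions (Theorem 3).
- We extend whole-prefix compilation to windows of any length. We also show that $Tg$ slots are generically optimal for a $T$-step trace when $T(g+1)\le d_v+1$ (Theorem 5).

## 2 Related work

Exact cache replacement is the closest line of work. KeepKV merges entries losslessly for one step (Tian et al., 2026). We use the finite-query model of Anonymous (2027). Usami et al. (2026) certify finite-query lower bounds from the affine rank of the outputs, which cannot exceed $d_v+1$. He & Yu (2026) bound the dimension of continuous exact encodings when the query domain has interior. Attention coresets give approximate guarantees over bounded queries (Liberty et al., 2026).

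General interpolation arguments lose a factor of two. Madden & Thrampoulidis (2024) fit $n$ scalar labels on generic inputs in $\mathbb R^d$ with about $2n/d$ hidden units, by doubling a network whose Jacobian has full rank. Blekherman & Teitler (2015) use the same principle for tensor rank. When $d_k=d_v$, twice the parameter count is $n$ slots, so doubling gives no saving.

Buczyński & Michałek (2026) remove this factor for three-way tensors whose dimensions grow in proportion. They construct a *regular cancellation*, a decomposition of zero with surjective differential, by amplifying a smaller decomposition. We borrow this criterion and the plan of amplifying a small example. Their amplification enlarges the dimensions, whereas ours must keep $d_k$ and $d_v$ fixed.

We use three other established ideas. The passage from exponentials to weighted simplices of monomials is in the spirit of de Boor & Ron (1990) and Onn & Sturmfels (1999). Our gluing step adapts the subdivision method of Draisma (2008) to cancellations. One construction uses the theorem of Alexander & Hirschowitz (1995).

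## 3 Exact slot counts for finite query sets

### 3.1 Setting and output map

Write $d=d_k$, $D=d_v$ and $w=d+D$. Scaling and rotary transforms are absorbed into the keys and the protected queries $q_1,\dots,q_n\in\mathbb R^d$. Each query sees the whole candidate group and its replacement. The unchanged entries visible to $q_r$ have unnormalized mass $z_r\ge0$ and normalized output $o_r\in\mathbb R^D$. We call these data the *complement*.

For $m$ slots with keys $K=(\mathbf k_j)$ and values $C=(c_j)$, define $F_m:\mathbb R^{mw}\to\mathbb R^{nD}$ by

$$
F_m(K,C)_r=\frac{z_ro_r+\sum_jy_{rj}c_j}{Z_r},\qquad y_{rj}=e^{q_r^\top\mathbf k_j},\qquad Z_r=z_r+\sum_jy_{rj}.\tag{1}
$$

A group of $k$ entries has outputs $O=(O_r)$ given by $F_k$. Its slot count $m^\star$ is the least $m\ge1$ with $O\in\operatorname{im}F_m$. This is the physical minimum of Anonymous (2027): keys are shared, and slots have no biases. A replacement is exact if and only if

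$$
\sum_jy_{rj}c_j=Z_rO_r-z_ro_r\qquad(r=1,\dots,n).\tag{2}
$$

An *instance* consists of the queries, the complement and the group. “Almost every” refers to Lebesgue measure.

**Lemma 1 (Distinct queries suffice).** *If the queries are distinct, then $F_m$ is onto for every $m\ge n$. In particular, $m^\star\le\min(k,n)$.*

### 3.2 The exact generic law

Define

$$
\mu=\min\{m\ge1:\ mw\ge nD\ \text{ and }\ (n-m)(D-m)\le m\}.\tag{3}
$$

Both inequalities hold at $m=n$, so $\mu\le n$. Solving the quadratic gives

$$
\mu=\left\lceil\max\left\{\frac{nD}{d+D},\ \frac{n+D+1-\sqrt{(n+D+1)^2-4nD}}2\right\}\right\rceil .
$$

**Theorem 2 (Exact generic slot law).** *Let $k,n,d,D$ be any positive integers.*

*(a) If the queries are linearly independent over $\mathbb Q$, then for every complement, almost every group satisfies $m^\star\ge\min(k,\mu)$.*

*(b) For almost every choice of queries and complement, equality holds on a set of groups of positive measure, provided that $k\le\mu$, or $k\ge n$, or the queries lie in an open half-space through the origin. If $n\ge w$, this holds for almost every choice of queries and every complement with positive masses.*

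*Consequently, the smallest value of $m^\star$ attained on a set of instances of positive measure is exactly $\min(k,\mu)$.*

The proof shows that each extra slot raises the generic rank of $F_m$ until that rank reaches $nD$, and that this happens exactly at $m=\mu$. Appendices B.2 and B.3 give the details.

For $d\ge2$, testing $m=n-1$ in Equation 3 shows that $\mu=n$ exactly when $2n\le D+1$. For groups with $k\ge n$, the earlier law therefore holds almost everywhere in this range and in no larger one. Part (a) also shows that almost every group with $k\le\mu$ is incompressible. Table 1 gives some values.

Table 1: Slot counts for $d_k=d_v=128$ and $k\ge n$.

| Protected queries $n$ | 64 | 128 | 192 | 256 | 4096 |
|---|---|---|---|---|---|
| Largest bound from the ray-rank certificate of Anonymous (2027) | 64 | 64 | 64 | 64 | 64 |
| Sharp generic lower bound $\mu$ | 64 | 118 | 127 | 128 | 2048 |

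### 3.3 A matching bound for every group

Theorem 2 leaves room for groups that need many more than $\mu$ slots. For long windows there are none.

**Theorem 3 (Compilation at the parameter count).** *There is an absolute constant $C_0$ with the following property. Let $d\ge3$, $D\ge1$ and $n\ge w^6$. There is an integer*

$$
M\le\frac{nD}{w}(1+\delta),\qquad\delta=C_0\left(\frac{w^6}{n}\right)^{1/7},\tag{4}
$$

*such that, for all queries outside a proper algebraic subset of $\mathbb R^{nd}$, the map $F_m$ is onto for every complement and every $m\ge M$. If $d=D\ge3$, the same conclusion holds for every $n\ge1$ with $\delta=C_0(d/n)^{1/12}$.*

The additive error in Equation 4 is at most $C_0(nD)^{6/7}$. The exceptional set is defined by the rank of an explicit matrix of monomials in the queries.

The proof moves the keys toward zero, which turns Equation 2 into a polynomial moment problem. We solve that problem with small configurations in which almost every parameter is effective. We lift them through a polynomial with many real roots, and then glue the lifts together. Appendices B.4 to B.7 give the construction. Since $m^\star\le k$ and $\mu\ge nD/w$, the two theorems combine as follows.

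**Corollary 4 (Two-sided GQA law).** *In either setting of Theorem 3, with $n=tg$, almost every instance satisfies*

$$
\min(k,\mu)\le m^\star\le(1+\delta)\min(k,\mu).
$$

*For $d_k=d_v=d\ge3$, this gives $m^\star=(1+o(1))\min(k,tg/2)$ whenever $tg/d\to\infty$.*

## 4 Whole prefix compilation

Consider an $L$-slot prefix followed by a known $T$-step trace whose queries all see the prefix. Each KV head has $n=Tg$ protected queries. Its complement is formed from the $T$ appended entries, with values $v_1,\dots,v_T$.

**Theorem 5 (Whole-prefix counts).**

*(a) If the queries in each head are distinct, the prefix can be replaced by $Tg$ slots per head without changing the trace. If they satisfy the hypotheses of Theorem 3, then $M$ slots per head suffice.*

*(b) In a head with distinct queries, the minimum is exactly $Tg$ whenever the $n+T$ vectors $(O_r,1)$ and $(v_s,1)$ are linearly independent. For fixed queries and appended entries, this holds for almost every prefix if $L\ge Tg$, $T(g+1)\le D+1$, and the $v_s$ are affinely independent.*

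Anonymous (2027, Appendix E.5) leaves the whole-prefix minimum open because the ray certificate is always rank deficient there when $g>1$. Part (b) replaces that certificate with the affine-rank bound, adjusted for the appended values. The windows tested in that paper have $T(g+1)\le64$, so they meet the dimension condition whenever $d_v\ge63$. We have not checked the rank on its activations.

## 5 Discussion

The shared KV format has no asymptotic storage penalty. A table of attention states uses $n(D+1)$ scalars, and the earlier compiler uses $n(d+D)$. Theorem 3 uses at most $(1+\delta)nD$.

An error term and a condition on the queries are both necessary. So is the freedom to change the group's attention mass, which the earlier whole-prefix compiler preserves.

**Proposition 6 (Limits of the law).**

*(a) If $n=D+1\le k$, then $m^\star=n$ on a nonempty open set of instances.*

*(b) If the queries are distinct multiples of one vector, then $m^\star=\min(k,n)$ on a nonempty open set of groups.*

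*(c) Suppose $q_1=\sum_{r\ge2}\lambda_rq_r$ with $\lambda_r\ge0$ and $\sum_r\lambda_r<1$. On a nonempty open set of groups, every replacement that preserves all $n$ group masses has at least $k$ slots.*

For $d=D=128$ and $n=129\le k$, the counts $\mu=118$ and $129$ thus both occur with positive measure. Part (b) shows that Theorem 3 fails for $d=1$. We do not settle $d=2$ or the optimal error term.

These are capacity results. The construction behind Theorem 3 uses small keys and large cancelling values, and we claim neither floating-point stability nor savings at practical window lengths. We do not treat soft-capped scores or prove that trained models produce generic instances.

## 6 Conclusion

The law $\min(k,tg)$ is the short-window case of the exact generic lower bound $\min(k,\mu)$. For generic queries in key dimension at least three, every cache can be compiled to this count asymptotically. The limiting cost of a protected query is $d_v/(d_k+d_v)$ slots.

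## AI use statement

An AI system developed and wrote this paper. It reports no experiments, and the proofs have not been machine checked.

## References

J. Alexander and A. Hirschowitz. Polynomial interpolation in several variables. *J. Algebraic Geom.*, 4:201–222, 1995.

Anonymous. Exact finite-query KV cache compilation. Under review at ICLR, 2027.

G. Blekherman and Z. Teitler. On maximum, typical and generic ranks. *Math. Ann.*, 362:1021–1031, 2015.

C. de Boor and A. Ron. On multivariate polynomial interpolation. *Constr. Approx.*, 6:287–302, 1990.

M. C. Brambilla and G. Ottaviani. On the Alexander–Hirschowitz theorem. *J. Pure Appl. Algebra*, 212, 2008. arXiv:math/0701409.

J. Buczyński and M. Michałek. The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052, 2026.

J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra*, 212, 2008. arXiv:math/0605345.

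J. He and D. Yu. Append-observational geometry and nonlinear widths of softmax attention states. arXiv:2611.38381, 2026.

E. Liberty, A. Andoni, and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.

L. Madden and C. Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *SIAM J. Math. Data Sci.*, 2024. arXiv:2308.02001.

S. Onn and B. Sturmfels. Cutting corners. *Adv. Appl. Math.*, 23:29–48, 1999.

Y. Tian et al. KeepKV: Achieving periodic lossless KV cache compression for efficient LLM inference. In *AAAI*, 2026.

H. Usami, K. Hara, A. Tsuboi, and N. Matsuda. Exact fusion of softmax attention heads can require exponentially many atoms. arXiv:2611.02943, 2026.

A. Zweiger, X. Fu, H. Guo, and Y. Kim. Fast KV compaction via attention matching. arXiv:2602.16284, 2026.

## A Appendix map

Appendices B.1 to B.3 prove Lemma 1 and Theorem 2. Appendices B.4 to B.7 prove Theorem 3. Appendices B.8 and B.9 prove Theorem 5 and Proposition 6. Throughout, $[s]=\{0,\dots,s-1\}$, $0\in\mathbb N$, the vectors $e_i$ are standard basis vectors, and implied constants are absolute.

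## B Complete proofs

### B.1 Distinct queries

*Proof of Lemma 1.* Choose $v$ so that the numbers $q_r^\top v$ are distinct, and set $\mathbf k_j=(j-1)v$. Then $Y=(y_{rj})$ is a Vandermonde matrix of rank $n$. The right side of Equation 2 does not involve the replacement values, so they can be solved for. □

### B.2 The generic lower bound

Write $F_r$ for the $r$th output of $F_m$. Differentiating Equation 1 gives

$$
Z_r\dot F_r=\sum_jy_{rj}\big[\dot c_j+(q_r^\top\dot{\mathbf k}_j)(c_j-F_r)\big].\tag{5}
$$

Let $J_m(Y,C)$ be the linear map on the right. Its entries are rational in $(Y,C)$. Let $\rho_m$ be the maximum rank of the differential of $F_m$.

Suppose the queries are independent over $\mathbb Q$. Distinct monomials in the $y_{rj}$ are then exponentials in $K$ with distinct frequencies, so they are linearly independent. Hence no nonzero polynomial in $(Y,C)$ vanishes for all $(K,C)$. Applying this to numerators of minors gives

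$$
\rho_m=\max\{\operatorname{rank}J_m(Y,C):\ Y,C\text{ arbitrary real matrices with all }Z_r\ne0\}.\tag{6}
$$

*Proof of Theorem 2(a).* We first show that $\rho_m<nD$ for $m<\mu$. This is clear if $mw<nD$. Otherwise $(n-m)(D-m)>m$ and $m<n$, so $m<D$. The map $F_m$ factors smoothly through the $n\times(D+1)$ matrix $Y[C,\mathbf1]$, which has rank at most $m$. Such matrices form a variety of dimension $m(n+D+1-m)<nD$, and this bounds $\rho_m$.

Next take a maximizer in Equation 6. Append a slot with weight column $\eta e_r$ and value zero, and divide its value columns in $J_{m+1}$ by $\eta$. These columns span the whole $r$th output block. As $\eta\to0$, the old columns converge to those of $J_m$. Lower semicontinuity of rank gives $\rho_{m+1}\ge\rho_m$. If $\rho_m<nD$, choosing a block not contained in the old range makes the inequality strict.

Thus $\rho_m<\rho_k$ for every $m<\min(k,\mu)$. By analyticity, some minor of order $\rho_k$ of the differential of $F_k$ is nonzero almost everywhere. Let $\pi$ project onto the rows of this minor. By Sard's theorem, $\pi(\operatorname{im}F_m)$ is null in $\mathbb R^{\rho_k}$. Since $\pi\circ F_k$ is a submersion almost everywhere, the preimage of this null set is null. Take the union over $m<\min(k,\mu)$. □

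### B.3 Attaining the lower bound

*Proof of Theorem 2(b).* Assume all $z_r>0$, and put $m=\mu$ and $N=n-m$. We show that $\rho_m=nD$. Lemma 1 and Sard's theorem cover $N=0$, so let $N\ge1$. Equation 3 gives

$$
md\ge ND,\qquad N(D-m)\le m.
$$

If the first $m$ rows of $Y$ form the identity, the first $m$ equations in Equation 5 eliminate the $\dot c_j$. Then $J_m$ is onto exactly when the following map is onto:

$$
\dot K\longmapsto\Big(\sum_{j\le m}y_{rj}\big[(q_r^\top\dot{\mathbf k}_j)(c_j-F_r)-(q_j^\top\dot{\mathbf k}_j)(c_j-F_j)\big]\Big)_{r>m}.\tag{7}
$$

*Case $m\ge D$.* This includes $n\ge w$. Assume that the queries are independent over $\mathbb Q$ and that any $d+1$ or fewer are affinely independent. In $J_m(\eta Y,sC)$, divide the value columns by $\eta$ and the key columns by $\eta s$. Let $\eta\to0$, so that $F_r\to o_r$, and then let $s\to\infty$. The limit is Equation 5 with every $F_r$ replaced by zero. By Equation 6 it suffices to make this limit onto.

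Choose values of which any $D$ are linearly independent. List each row $r>m$ exactly $D$ times in succession, and assign the list cyclically to the $m$ slots. Each row receives $D$ distinct slots. Each slot receives at most $\lceil ND/m\rceil\le d$ rows. For $r>m$, set $y_{rj}=1$ on assigned pairs and $0$ elsewhere.

Equation 7 now reads $\sum_jy_{rj}\big((q_r-q_j)^\top\dot{\mathbf k}_j\big)c_j$. By affine independence, the coefficients on assigned pairs can be prescribed independently. The values assigned to each row form a basis, so the map is onto.

*Case $m<D$.* Here $d>N$. The minors of $J_m$ are rational jointly in the queries, the complement, $Y$ and $C$. One choice of all these variables with full rank therefore gives $\rho_m=nD$ for almost all queries and complements, by Equation 6. Taking $z_r=1$ and adjusting $o_r$, we may prescribe the $F_r$ freely.

For $j\le m$ and $1\le s\le N$, take $q_j=e_{N+1}$, $c_j=e_j$, $q_{m+s}=e_s$ and $F_{m+s}=0$. Let the vectors $a_j=(y_{m+s,j})_{s\le N}$ have positive entries. In Equation 7, the first $N$ coordinates of the key variations span $\mathbb R^N\otimes\operatorname{span}(e_1,\dots,e_m)$. Modulo this space, coordinate $N+1$ of $\dot{\mathbf k}_j$ contributes $a_j\otimes F_j$.

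Fix a basis of $\mathbb R^N$ consisting of positive vectors. Since $N(D-m)\le m$, the pairs $(a_j,F_j)$ can include every pairing of a basis vector with one of $e_{m+1},\dots,e_D$. The map is then onto.

In both cases $F_\mu$ has a point with surjective differential, so its image contains a nonempty open set $\Omega$. If $k\le\mu$, part (a) already gives $m^\star=k$ almost everywhere. Otherwise it suffices, again by part (a), that the open set $F_k^{-1}(\Omega)$ be nonempty. For $k\ge n$ this is Lemma 1. If $q_r^\top v<0$ for every $r$, start from $\mu$ slots with outputs in $\Omega$. Append $k-\mu$ entries with value zero and key $sv$, and take $s$ large. □

### B.4 From moment cancellations to attention

A *configuration* is a list of slots $(x_j,c_j)\in\mathbb R^d\times\mathbb R^D$. For finite $A\subset\mathbb N^d$, its moments are

$$
\Phi_A=(\Phi_\alpha)_{\alpha\in A},\qquad\Phi_\alpha=\sum_jx_j^\alpha c_j.
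$$

The configuration is *regular for $A$* if the differential of $\Phi_A$ there is onto. Let $P_A$ be the span of the monomials with exponents in $A$. By duality, regularity means that $f=0$ is the only $f\in P_A^D$ satisfying

$$
f(x_j)=0,\qquad\nabla(c_j^\top f)(x_j)=0\qquad\text{for all }j.\tag{8}
$$

A *regular cancellation* is a regular configuration with $\Phi_A=0$. Let $\kappa(A)$ be the least number of slots in one. We use three elementary facts.

- $\kappa$ is monotone under inclusion.
- $\kappa(A)\le|A|$. Take zero values at points on which evaluation of $P_A$ is bijective.
- If $A$ is closed under decreasing coordinates, then $\kappa(A+\gamma)\le\kappa(A)$ for $\gamma\in\mathbb N^d$. Indeed, $P_A$ is translation invariant, so we can translate the points until no coordinate vanishes. Then replace $c_j$ by $x_j^{-\gamma}c_j$.

A *weighted simplex* is a set $A=\{\alpha\in\mathbb N^d:\omega^\top\alpha<U\}$ with $U>0$ and all $\omega_i>0$.

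**Lemma 7 (Transfer).** *Let $A$ be a weighted simplex, and suppose that the matrix $(q_r^\alpha)_{r\le n,\alpha\in A}$ has rank $n$. Then $F_m$ is onto for every complement and every $m\ge\kappa(A)$.*

*Proof.* Pad a regular cancellation with zero-valued slots to size $m$. It remains regular, so $\Phi_A$ has a smooth right inverse near zero. By the rank hypothesis, there is a linear map $S\mapsto(B_\alpha(S))_{\alpha\in A}$ on $\mathbb R^{nD}$ with

$$
\sum_{\alpha\in A}\frac{q_r^\alpha}{\alpha!}B_\alpha(S)=S_r.
$$

Fix a target $O$, and put $S^*_r=(z_r+m)O_r-z_ro_r$. Choose $U'$ with $\max_{\alpha\in A}\omega^\top\alpha<U'<U$. Let $S$ range over the closed unit ball around $S^*$. For small $\eta>0$, the right inverse gives a configuration with

$$
\Phi_\alpha=\eta^{U'-\omega^\top\alpha}B_\alpha(S)\qquad(\alpha\in A).
$$

This configuration is continuous in $S$ and bounded uniformly in $S$ and $\eta$.

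Use the keys $(\eta^{\omega_i}x_{ji})_{i\le d}$ and the values $\eta^{-U'}c_j$. The left side of Equation 2 is

$$
\sum_{\alpha\in\mathbb N^d}\eta^{\omega^\top\alpha-U'}\frac{q_r^\alpha}{\alpha!}\Phi_\alpha.
$$

The terms in $A$ sum to $S_r$. The remaining terms have total norm at most $\eta^{U-U'}\sum_j\|c_j\|e^{\|q_r\|\|x_j\|}$, which tends to zero uniformly. The keys tend to zero, so the right side of Equation 2 tends uniformly to $S_r^*$.

Equation 2 therefore has the form $S=S^*+E_\eta(S)$, where $E_\eta$ is continuous and uniformly small. Brouwer's fixed point theorem gives an exact solution. □

Monomials are linearly independent. If $|A|\ge n$, the rank hypothesis thus holds outside a proper algebraic set of queries. It remains to find weighted simplices with $|A|\ge n$ and small $\kappa(A)$.

### B.5 Gluing and lifting

**Lemma 8 (Gluing).** *If a hyperplane $\alpha_i=s$, with $s$ a half-integer, divides $A$ into a lower part $A_-$ and an upper part $A_+$, then $\kappa(A)\le\kappa(A_-)+\kappa(A_+)$.*

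*Proof.* Let $\theta_\pm$ vary near smallest regular cancellations for $A_\pm$. In $\theta_-$, multiply coordinate $i$ of each point by $\eta$ and each value by $\eta^{-s}$. In $\theta_+$, use the reciprocal factors. Take the union, and multiply its moment $\alpha$ by $\eta^{|\alpha_i-s|}$. For $\alpha\in A_\pm$ the result is

$$
\Phi_\alpha(\theta_\pm)+\eta^{2|\alpha_i-s|}\Phi_\alpha(\theta_\mp).
$$

This map is polynomial in $\eta$. At $\eta=0$ it has a zero at which its differential in $(\theta_-,\theta_+)$ is onto. By the implicit function theorem, it has such a zero for small $\eta>0$. All the rescalings are then invertible. □

**Lemma 9 (Lifting).** *Let $V\subset\mathbb N^{d-\ell}$ be finite. Suppose that $m$ slots are regular for $B=\prod_{i\le\ell}[s_i]\times V$ and have zero moments on $\prod_{i\le\ell}[s_i-1]\times V$. Then for every integer $a\ge1$,*

$$
\kappa\Big(\prod_{i\le\ell}[as_i-1]\times V\Big)\le a^\ell m.
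$$

*Proof.* Write the points as $(u_j,x_j)\in\mathbb R^\ell\times\mathbb R^{d-\ell}$. Let $\phi(\zeta)=\Lambda\prod_{i=1}^a(\zeta-i)$. For large $\Lambda$, each equation $\phi(\zeta)=u_{ji}$ has $a$ simple real roots. Replace slot $j$ by the grid of $a^\ell$ points $(\zeta,x_j)$ with $\phi(\zeta_i)=u_{ji}$ for all $i$. Give these points the values $c_j/\prod_i\phi'(\zeta_i)$.

Every polynomial with exponents in $\prod[as_i]\times V$ has a unique expansion

$$
f(\zeta,x)=\sum_{\nu\in[a]^\ell}\zeta^\nu f_\nu\big(\phi(\zeta_1),\dots,\phi(\zeta_\ell),x\big),\qquad f_\nu\in P_B.
$$

For cancellation, use the Lagrange identity: $\sum_{\phi(\zeta)=u}\zeta^p/\phi'(\zeta)$ equals $0$ for $0\le p<a-1$ and $1/\Lambda$ for $p=a-1$. Summing a scalar $f$ against the new values thus gives $\Lambda^{-\ell}\sum_jf_{\nu^*}(u_j,x_j)c_j$, where $\nu^*=(a-1,\dots,a-1)$. If $f$ has degree at most $as_i-2$ in each $\zeta_i$, then $f_{\nu^*}$ has degree at most $s_i-2$ in each $u_i$. The sum then vanishes by hypothesis.

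For regularity, let a vector polynomial $f$ satisfy Equation 8 at the new slots. The monomials $\zeta^\nu$ are independent on each grid, so $f_\nu(u_j,x_j)=0$ for all $\nu$ and $j$. On grid $j$ it follows that

$$
\partial_{\zeta_i}(c_j^\top f)=\phi'(\zeta_i)\sum_\nu\zeta^\nu\,\partial_{u_i}(c_j^\top f_\nu)(u_j,x_j).
$$

The $x$ derivatives satisfy the same formula without $\phi'$. Independence on the grid gives $\nabla(c_j^\top f_\nu)(u_j,x_j)=0$. Each $f_\nu$ therefore satisfies Equation 8 at the original slots and is zero. □

### B.6 Two small configurations

We use the following form of the Alexander–Hirschowitz theorem (see Brambilla & Ottaviani, 2008, Theorem 1.1). For $j\ge3$, vanishing with the gradient at $h$ general points of $\mathbb C^{d'}$ imposes $\min\{\binom{d'+j}{j},h(d'+1)\}$ independent conditions on polynomials of degree at most $j$. The only exceptions are $(d',j,h)=(2,4,5),(3,4,9),(4,4,14),(4,3,7)$. Real points are Zariski dense, so general real points also suffice.

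**Lemma 10 (Boxes).**

*(a) If $d=3$, then $\kappa([2a-1]^2\times[wa-1])\le4Da^3$ for every integer $a\ge1$.*

*(b) If $d\ge4$, $V=\{\beta\in\mathbb N^{d-3}:|\beta|\le j\}$ and $b\ge1$ is odd, then*

$$
\kappa([b]^3\times V)\le(b+1)^3D\left(\frac{|V|}w+d\right).
$$

*Proof of (a).* Here $w=D+3$. Take distinct reals $x_1,\dots,x_{4D}$ and assign $D$ of them to each vertex $\sigma\in\{0,1\}^2$. If $x_j$ is assigned to $\sigma$, place a slot at $(\sigma,x_j)$ with value

$$
c_j=\lambda_j\big(1,x_j^3,\dots,x_j^{3(D-1)}\big),\qquad\lambda_j=\prod_{l\ne j}(x_j-x_l)^{-1}.
$$

We have $\sum_j\lambda_jx_j^p=0$ for $0\le p\le4D-2$. Since $(w-2)+3(D-1)=4D-2$, the moments on $[1]^2\times[w-1]$ vanish.

Let $f$ have exponents in $[2]^2\times[w]$ and satisfy Equation 8. Each $f_\sigma=f(\sigma,\cdot)$ vanishes at the $D$ nodes of $\sigma$. So $f_\sigma=\pi_\sigma p_\sigma$, where $\pi_\sigma$ is the monic polynomial with those roots and $p_\sigma$ is a vector of polynomials of degree at most two. Put

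$$
G_\sigma(x)=\sum_{i=1}^Dx^{3(i-1)}p_{\sigma,i}(x),\qquad\deg G_\sigma<3D.
$$

The $x$ derivative in Equation 8 makes $G_\sigma$ vanish at the nodes of $\sigma$. Now let $x_j$ be a node of an adjacent vertex $\sigma'$. Since $f$ is affine along the edge, the edge derivative gives $c_j^\top f_\sigma(x_j)=c_j^\top f_{\sigma'}(x_j)=0$. Hence $G_\sigma(x_j)=0$ as well.

Thus $G_\sigma$ has $3D$ roots and is zero. Its coefficients are those of $p_\sigma$, so $f=0$. Apply Lemma 9 with $\ell=3$.

*Proof of (b).* The cube $\{0,1\}^3$ has four antipodal pairs. For each pair $\{\sigma,\bar\sigma\}$ and each $1\le i\le D$, choose $h$ points $x\in\mathbb R^{d-3}$, with all $4Dh$ points jointly general. For each such $x$, use the slots $((\sigma,x),e_i)$ and $((\bar\sigma,x),-e_i)$. These $8Dh$ slots have zero moments on $[1]^3\times V$.

Let $f$ have exponents in $[2]^3\times V$ and satisfy Equation 8. Fix a vertex $\sigma$ and a coordinate $i$. The polynomial $f_i(\sigma,\cdot)\in P_V$ meets three sets of conditions.

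- It vanishes with its gradient at the $h$ points chosen for $i$ and the pair of $\sigma$.
- It vanishes at the $(D-1)h$ other points chosen for that pair.
- It vanishes at the $3h$ points chosen for $i$ and the other three pairs. Each of those pairs contains a neighbor of $\sigma$, where both $f_i$ and its edge derivative vanish.

These are $h(d-2)+(D+2)h=hw$ conditions. Each general simple point lowers the dimension of a nonzero solution space by one. For $j\ge3$, take $h=\lceil|V|/w\rceil$, increased by one if it gives an exceptional triple. The Alexander–Hirschowitz theorem then forces $f_i(\sigma,\cdot)=0$. For $j\le2$, take $h=d-2$. The gradient is affine and vanishes at $d-2$ affinely independent points of $\mathbb R^{d-3}$, so again $f_i(\sigma,\cdot)=0$.

The finitely many genericity conditions can be met together, and in all cases $h\le|V|/w+d$. Apply Lemma 9 with $\ell=3$ and $a=(b+1)/2$. □

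### B.7 Proof of the compiler bound

*Proof of Theorem 3.* In each case we choose a weighted simplex with $|A|\ge n$. We cut it along a coordinate grid and bound $\kappa(A)$ by Lemma 8, monotonicity and translation. Lemma 7 then applies with $M=\kappa(A)$.

*Case $d=3$.* Let $(b_1,b_2,b_3)=(2a-1,2a-1,wa-1)$ and $A=\{\alpha:\sum_i\alpha_i/b_i<a\}$. Comparison with volume gives

$$
|A|\ge v(a):=b_1b_2b_3a^3/6=\tfrac23wa^6(1+O(1/a)).
$$

The set $A$ meets $\binom{a+2}3$ grid boxes with sides $b_i$. By Lemma 10(a),

$$
\kappa(A)\le4Da^3\binom{a+2}3=\frac Dw\,v(a)(1+O(1/a)).
$$

Take the least $a$ with $v(a)\ge n$. Then $a\ge(n/w)^{1/6}$ and $v(a)=n(1+O(1/a))$. The relative error is $O((w/n)^{1/6})$, which implies Equation 4.

*Case $d\ge4$.* For positive integers $p,R$ and odd $b$, let

$$
A=\{(\alpha,\beta)\in\mathbb N^3\times\mathbb N^{d-3}:\ |\alpha|+bR|\beta|<bR(p+1)\}.
$$

For $|\beta|\le p$, put $i_\beta=p+1-|\beta|$. Define $S_s=\sum_\beta i_\beta^s$ and $G=R^3S_3/6$. Counting lattice points gives $\sum_\beta\binom{i_\beta+2}3=\binom{p+d}d$ and $\sum_\beta\binom{i_\beta+1}2=\binom{p+d-1}{d-1}$. Therefore

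$$
\binom{p+d}d\le S_3\le6\binom{p+d}d,\qquad S_2\le\frac{2d}{p+d}S_3,\qquad|A|=\sum_\beta\binom{bRi_\beta+2}3\ge b^3G.
$$

The part of $A$ above the cube $b\gamma+[b]^3$ lies in a translate of $[b]^3\times V_\gamma$, where $V_\gamma=\{\beta:|\gamma|+R|\beta|<R(p+1)\}$. At most $R^3(p+1)^3$ of these sets are nonempty, and

$$
\sum_\gamma|V_\gamma|=\sum_\beta\binom{Ri_\beta+2}3\le\frac{R^3S_3+7R^2S_2}6.
$$

Lemma 10(b) now gives

$$
\kappa(A)\le\frac Dw(b+1)^3G\left(1+\frac{14d}{R(p+d)}+\frac{6wd(p+1)^3}{S_3}\right).\tag{9}
$$

Set $\varepsilon=(w^6/n)^{1/7}\le1$. Let $p$ be the least nonnegative integer with $\binom{p+d}d\ge(wd/\varepsilon)(p+1)^3$. This inequality fails at $p=0$. For $p\ge1$,

$$
\binom{p+d}d\ge\binom{p+4}4\frac{d+1}5\ge\frac{d(p+1)^4}{120}.
$$

Hence $1\le p=O(w/\varepsilon)$. Put $R=\lceil d/(\varepsilon p)\rceil$, so that $Rp=O(w/\varepsilon)$. The last factor in Equation 9 is at most $1+20\varepsilon$. Minimality of $p$ gives

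$$
G\le R^3\,\frac{p+d}p\binom{p-1+d}d\le(d+1)\frac{wd}\varepsilon(Rp)^3=O(w^6\varepsilon^{-4})=O(n\varepsilon^3).
$$

Let $b$ be the least odd integer with $b^3G\ge n$. Then $|A|\ge n$ and

$$
(b+1)^3G\le(n^{1/3}+3G^{1/3})^3=n(1+O(\varepsilon)).
$$

Substitution into Equation 9 proves Equation 4.

*The uniform bound for $d=D\ge3$.* For $n\le d$, use Lemma 1. For $n\ge d^{13}$, Equation 4 applies and $(d^6/n)^{1/7}\le(d/n)^{1/12}$. Between these ranges it suffices to prove relative error $O(1/d+(d/n)^{1/3})$.

Put $H=\lceil(2n/(d-1))^{1/3}\rceil$ and

$$
A=\{(s,i,\beta)\in\mathbb N\times\mathbb N\times\mathbb N^{d-2}:\ s+Hi+H^2|\beta|<2H^2\}.
$$

The part with $s\ge H^2$ has at most $H^3$ points. The rest consists of translates of $[H]\times V_h$ for $1\le h\le H$, where

$$
P_{V_h}=\Big\{p_0(x)+\sum_{l=1}^{d-2}\xi_lp_l(x):\ \deg p_0<H+h,\ \deg p_l<h\Big\}.
$$

Thus $|V_h|=H+(d-1)h$ and $|A|\ge(d-1)H^3/2\ge n$.

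Let $\tau=\lceil h/2+2H/d\rceil$. Take $d\tau$ general points $(x,\xi)$, and give each value $e_i$ to $\tau$ of them. We claim that this configuration is regular for $V_h$. In output coordinate $i$, Equation 8 makes $p_0,\dots,p_{d-2}$ vanish at the $\tau$ nodes $x$ with value $e_i$.

If $\tau\le h$, these are $(d-1)\tau$ independent conditions. The other $(d-1)\tau$ general points remove the remaining solutions, since $2(d-1)\tau\ge|V_h|$. If $\tau>h$, then $p_l=0$ for $l\ge1$, and $p_0$ has $d\tau\ge2H$ roots, so it vanishes too. This proves the claim.

Apply Lemma 9 with $\ell=s_1=1$ and $a=H+1$. Its moment hypothesis is empty in this case. We obtain

$$
\kappa(A)\le H^3+(H+1)\sum_{h=1}^H\Big(\frac{dh}2+2H+d\Big)=\frac n2\Big(1+O\big(1/d+(d/n)^{1/3}\big)\Big).\qquad\square
$$

### B.8 Whole-prefix counts

*Proof of Theorem 5.* For (a), apply Lemma 1 or Theorem 3 in each head, using the queries, complement and outputs of the reference run. All heads receive the same slot count. As in Anonymous (2027, Proposition 7), induct over steps and layers. Equal earlier states produce the reference query and appended entries, so the compiled head returns the reference output.

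For (b), each $(O_r,1)$ is a convex combination of the $m$ vectors $(c_j,1)$ and the $T$ vectors $(v_s,1)$. Independence forces $m+T\ge n+T$, and Lemma 1 gives equality. Under the final hypotheses of (b), some choice of $O$ makes the $n+T$ vectors independent. Since $F_L$ is onto, a maximal minor is then a nonzero analytic function of the prefix. Its zero set is null. □

### B.9 Limits of the law

*Proof of Proposition 6.* For (a), let $p_1,\dots,p_{D+1}$ be the vertices of a simplex with the origin in its interior. By Lemma 1, a nonempty open set of instances has distinct queries, $o_r$ near zero and $O_r$ near $p_r$. Dividing Equation 2 by $Z_r$ shows that the weighted mean of the replacement values at query $r$ is a positive multiple of $O_r-(z_r/Z_r)o_r$. This vector is near $p_r$. The $D+1$ means therefore positively span $\mathbb R^D$, so the convex hull of the values has interior. Hence $m\ge D+1$, and Lemma 1 gives equality.

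For (b), write $q_r=t_rv$ with $t_1<\dots<t_n$, and put $b=\min(k,n)$. By Lemma 1, a nonempty open set of groups has $(-1)^rO_{r,1}>|o_{r,1}|$ for $r\le b$. By Equation 2, the function $t\mapsto\sum_jc_{j,1}e^{t\,v^\top\mathbf k_j}$ alternates in sign at $t_1,\dots,t_b$. A nonzero sum of $m$ real exponentials has at most $m-1$ real zeros. Thus $m\ge b$, and Lemma 1 gives equality.

For (c), put $\lambda_0=1-\sum_{r\ge2}\lambda_r>0$. Hölder's inequality gives

$$
\sum_jy_{1j}\le m^{\lambda_0}\prod_{r\ge2}\Big(\sum_jy_{rj}\Big)^{\lambda_r}.
$$

As the original keys tend to zero, all group masses tend to $k$. For sufficiently small original keys, a replacement with the same masses must therefore have $m>k-1$. □
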